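# Three Samples per Bandit: Sharp Burn-in, Minimax Regret, and Asymptotic Optimality for Normal Bandits of Unknown Variances

Claude

*Autonomous unpublished manuscript*

## Abstract

A controller makes $n$ sequential draws from $N$ normal populations whose means $\mu_i$ and variances $\sigma_i^2$ are unknown and unrestricted. The index policy of Burnetas and Katehakis starts with two samples from each population, and that of Cowan, Honda and Katehakis starts with three. We ask how many samples the problem itself requires.

Let $D$ be the sum of the gaps to the best mean and $V$ the sum of the variances. With known variances, regret $D+O(\sqrt{nV})$ is attainable. With unknown variances, we prove that regret $cD+O(\sqrt{nV})$ is attainable if and only if $c\ge3$. The best possible second term is larger by a factor of order $N^{1/4}$ when $2\le c<3$, and of order $\sqrt n$ when $1\le c<2$. The coefficient 3 is attained by an explicit index policy that has no tuning parameter, does not use the horizon, and is also asymptotically optimal. The same thresholds hold over all log-concave reward distributions.

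## 1. Introduction and Summary

Let there be $N\ge2$ independent populations, or bandits. Bandit $i$ produces i.i.d. normal outcomes $X^i_1,X^i_2,\dots$ with mean $\mu_i$ and variance $\sigma_i^2>0$. A choice of these parameters is an *instance*. The controller knows neither the parameters nor any bound on them. Write

$$\mu^*=\max_i\mu_i,\qquad \Delta_i=\mu^*-\mu_i,\qquad D=\sum_{i=1}^N\Delta_i,\qquad V=\sum_{i=1}^N\sigma_i^2 .$$

We fix one optimal bandit and label it $*$. The first $k$ outcomes of bandit $i$ have average $\bar X^i_k$, and we put

$$Q_i(k)=\sum_{j=1}^k(X^i_j-\bar X^i_k)^2,\qquad S_i^2(k)=Q_i(k)/k .$$

A policy $\pi$ chooses a bandit $\pi(t)$ at each time $t$, using past outcomes and possibly randomization. If $T_i(n)$ counts the samples from bandit $i$ up to time $n$, the regret is

$$R_\pi(n)=\sum_{i=1}^N\Delta_i\,\mathbb E[T_i(n)] .$$

The letter $C$ denotes absolute constants that may change from line to line.

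Burnetas and Katehakis (1996) showed that a policy with $R_\pi(n)=o(n^\alpha)$ for every $\alpha>0$ and every instance must satisfy

$$\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}\ \ge\ \mathbb M_{\rm BK}=\sum_{i:\Delta_i>0}\frac{2\Delta_i}{\ln(1+\Delta_i^2/\sigma_i^2)} .\tag{1}$$

A policy with $R_\pi(n)/\ln n\to\mathbb M_{\rm BK}$ on every instance is ***asymptotically optimal***.

An ***inflated sample mean*** (ISM) policy first samples each bandit $r$ times. For $t\ge rN$ it then chooses

$$\pi(t+1)=\arg\max_i\Big\{\bar X^i_{T_i(t)}+w_i\big(t,T_i(t)\big)\Big\},$$

where the widths $w_i(t,k)\ge0$ are nondecreasing in $t$. Two such policies are

$$\pi_{\rm BK}:\ r=2,\quad w_i=S_i(k)\sqrt{t^{2/k}-1};\qquad\quad \pi_{\rm CHK}:\ r=3,\quad w_i=S_i(k)\sqrt{t^{2/(k-2)}-1}.$$

Burnetas and Katehakis proposed the first. Cowan, Honda and Katehakis (2015) disproved the conjecture on which its analysis rested, introduced the second, and proved it asymptotically optimal.

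The third initial sample of $\pi_{\rm CHK}$ is there so that the exponent $2/(k-2)$ is defined. *Is it an artifact of this index, or must every good policy pay for it?*

The asymptotics of (1) cannot answer this, since on a fixed instance every bandit is eventually sampled many times. The question concerns bounds that hold for all instances at a given horizon,

$$R_\pi(n)\le c\,D+\Gamma\sqrt{nV}.\tag{2}$$

Here $\sqrt{nV}$ is the minimax rate for known variances. The *burn-in* term $cD$ dominates when the noise is small, and $c$ is then the number of samples spent on a plainly inferior bandit. The best $\Gamma$ for a given $c$ is

$$\Gamma_c(n,N)=\inf_\pi\ \sup_{\text{instances}}\ \frac{R_\pi(n)-cD}{\sqrt{nV}},$$

where the infimum includes randomized policies and policies that know $n$.

**Theorem 1.** *For every $c\ge1$ there is a constant $A_c$ such that, for all $N\ge2$ and $n\ge A_cN^{3/2}$,*

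$$\Gamma_c(n,N)\asymp\begin{cases}\sqrt n,&1\le c<2,\\ N^{1/4},&2\le c<3,\\ 1,&c\ge3,\end{cases}$$

*with implied constants depending only on $c$. If the policy is told the variances, the corresponding quantity is of order $1$ for every $c\ge1$.*

Thus, for a policy that keeps the minimax rate, ignorance of the variances multiplies the burn-in by exactly three. The upper bounds come from the next two policies.

> **Policy $\pi_3$**
>
> i) Sample each bandit three times, and set $\hat V=\frac12\sum_iQ_i(3)$.
>
> ii) With $\tilde S_i^2(k)=\big(Q_i(k)+\hat V/N\big)/k$, continue as the ISM policy with widths
> $$w_i(t,k)=\tilde S_i(k)\sqrt{\Big(h_i(t,k)^{2/(k-1)}-1\Big)_+},\qquad h_i(t,k)=\frac tk\cdot\frac{\tilde S_i^2(k)}{\hat V}.$$

> **Policy $\pi_2$, with parameter $a\ge1$**
>
> i) Sample each bandit twice.
>
> ii) Continue as the ISM policy with widths
> $$w_i(t,k)=S_i(k)\sqrt{\Big(\big(t/(ak)\big)^{2/k}-1\Big)_+}.$$

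We also use two ISM policies with $r=1$. The greedy policy $\pi_G$ has $w_i=0$. The policy $\pi_1$ requires the variances and has $w_i(t,k)=(\sigma_i^2/k)\sqrt{t/V}$.

**Remark 1.**

1) The number three has a heuristic explanation. Suppose the inferior bandits have gaps near 1 and standard deviation $\sigma\ll1$. A superior bandit with unit variance imitates one of them for $k$ samples with probability about $\sigma^{k-1}$. Discarding bandits after $k$ samples therefore risks regret $n\sigma^{k-1}$, on an instance where (2) allows about $N+\sqrt n$. A further round of samples costs $N$, which can be charged to $\sqrt{nV}$ only if $\sigma\gtrsim\sqrt{N/n}$. At this threshold the risk is $n$, $\sqrt{nN}$ and $N$ for $k=1,2,3$. Only the last is affordable.

2) Policy $\pi_2$ is $\pi_{\rm BK}$ with $t$ replaced by $t/(ak)$. Dividing time by the sample size goes back to Lai (1987) and to the MOSS policy of Audibert and Bubeck (2009), made horizon-free by Degenne and Perchet (2016). Lattimore (2015) gave different bandits unequal shares of the horizon. In $\pi_3$ the share is the estimated fraction of the total variance.

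3) The term $\hat V/N$ moderates the sample variance, as in empirical Bayes practice (Smyth, 2004). We use it only to obtain asymptotic optimality.

For noise of known scale, MOSS has regret $D+O(\sqrt{nN})$; see Lattimore and Szepesvári (2020, Chapter 9). Policies that are both minimax and asymptotically optimal were given by Ménard and Garivier (2017) for one-parameter families, and by Garivier et al. (2022) for rewards in a known interval. Audibert et al. (2009) obtained variance-dependent bounds for a known range. When the range is unknown and the laws are otherwise arbitrary, Hadiji and Stoltz (2023) showed that $\sqrt n$ worst-case regret excludes logarithmic regret. Lattimore (2017) obtained scale-free logarithmic regret under a kurtosis bound. Recent work on unknown scales and tails includes Gupta et al. (2026) and Do and Nguyen (2026).

For normal bandits of unknown variances, Auer et al. (2002) gave a bound containing the term $8D\ln n$. Besides $\pi_{\rm CHK}$, asymptotically optimal policies appear in Honda and Takemura (2014), Chan (2020) and Baudry et al. (2023). Honda and Takemura also showed that an accidentally small sample variance defeats Thompson sampling under some priors, and our lower bound uses the same event. We know of no published work that determines the coefficient of $D$ in this model.

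Section 2 gives the finite horizon upper and lower bounds, derives Theorem 1 from them, and shows that $\pi_3$ is asymptotically optimal. Section 3 compares $\pi_3$ with $\pi_{\rm CHK}$ and extends Theorem 1 beyond normal outcomes.

## 2. The Three-Sample Theorem and Finite Time Bounds

For an ISM policy with $r$ initial samples, let

$$Z_t=\sup_{k\ge r}\big(\mu^*-\bar X^*_k-w_*(t,k)\big)_+ .$$

This is the most by which the optimal bandit can be undervalued at time $t$. The upper bounds rest on the following estimates, proved in the Appendix.

**Proposition 2.** *On every instance:*

*(a) under $\pi_3$, $\ \mathbb E Z_t\le C\sqrt{V/t}$ for all $t\ge1$;*

*(b) under $\pi_2$, $\ \mathbb E Z_t\le C\sigma_*\sqrt{a/t}$ for all $t\ge1$;*

*(c) under $\pi_3$, $\ \sum_{t\ge1}\mathbb P(Z_t>\epsilon)<\infty$ for every $\epsilon>0$.*

**Theorem 3.** *For all $N\ge2$, all $n\ge1$ and all instances,*

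$$R_{\pi_3}(n)\le 3D+C\sqrt{nV},\tag{3}$$

$$R_{\pi_2}(n)\le 2D+C\Big(\sigma_*\sqrt{an}+\sqrt{n/a}\,\sum_i\sigma_i+\sqrt{nV}\Big),\tag{4}$$

$$R_{\pi_G}(n)\le D+7n\sqrt V,\qquad R_{\pi_1}(n)\le D+7\sqrt{nV}.\tag{5}$$

The lower bound uses two families of instances. Fix $\sigma\in(0,1]$ and let $\theta=(\theta_2,\dots,\theta_N)\in[-2,-1]^{N-1}$.

- In $\nu(\theta)$, all variances equal $\sigma^2$, bandit 1 has mean 0, and bandit $i\ge2$ has mean $\theta_i$.
- For $j\ge2$, the instance $\nu_j(\theta)$ is $\nu(\theta)$ with bandit $j$ changed to have mean 1 and variance 1.

Put $\kappa=\varphi(4)^2$, where $\varphi$ is the standard normal density.

**Theorem 4.** *Let $n\ge4$, let $\pi$ be any policy, and let $\rho$ be the supremum of $R_\pi(n)$ over the instances $\nu_j(\theta)$. For each $r\in\{1,2\}$ there is a $\theta$ such that, on $\nu(\theta)$,*

$$R_\pi(n)\ge(r+1-\delta_r)\,D,\qquad \delta_r=12\Big(\sigma^2+\frac{\rho}{\kappa\,n\,\sigma^{r-1}}\Big).\tag{6}$$

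We postpone the proofs of Theorems 3 and 4, and first derive their consequences.

**Proof of Theorem 1.** *Upper bounds.* Use (3) for $c\ge3$, and use (5) for $c\ge1$ and for known variances. For $c\ge2$, use (4) with $a=\sqrt N$, noting that $\sigma_*\le\sqrt V$ and $\sum_i\sigma_i\le\sqrt{NV}$.

*The lower bound of order 1.* This is the standard two-point argument. It applies to any fixed variances, known or not.

Let bandit 1 have the least variance, and put $\lambda=\frac12\sqrt{V/n}$. Give bandit 1 mean $\lambda$ and the others mean 0. Since $\sum_{j\ge2}\sigma_j^2\ge V/2$, some $j\ge2$ has $\mathbb E T_j(n)/\sigma_j^2\le2n/V$. Form a second instance by raising $\mu_j$ to $2\lambda$.

The divergence between the two laws of the history is $2\lambda^2\,\mathbb ET_j(n)/\sigma_j^2\le1$. The Bretagnolle–Huber inequality states that $P(E)+P'(E^c)\ge\frac12e^{-\mathrm{KL}(P,P')}$. Applied to $E=\{T_1(n)\le n/2\}$, it shows that one of the two regrets is at least $n\lambda/(8e)$. Both instances have $D\le2N\lambda$. For $n\ge32ecN$, one of them therefore has $R_\pi(n)-cD\ge\sqrt{nV}/(32e)$.

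*The lower bounds for $c<3$.* Suppose $\pi$ satisfies (2) on all instances, with $\Gamma>0$. If $\sigma^2\le1/N$, every $\nu_j(\theta)$ has $D\le3N$ and $V\le2$, so

$$\rho\le3cN+\Gamma\sqrt{2n}.\tag{7}$$

Take $r=\lfloor c\rfloor$ and $\eta=r+1-c>0$. On $\nu(\theta)$ we have $D\ge N/2$ and $V=N\sigma^2$. Comparing (6) with (2) gives

$$\eta\le\delta_r+2\Gamma\sigma\sqrt{n/N}.\tag{8}$$

For $r=1$, let $\sigma\to0$. Then $\eta\le C(N/n+\Gamma/\sqrt n)$. Hence $\Gamma\ge\eta\sqrt n/C$ when $A_c$ is large.

For $r=2$, take $\sigma=N^{1/4}/\sqrt n$, which satisfies $\sigma^2\le1/N$ since $n\ge N^{3/2}$. By (7),

$$\delta_2\le C\Big(\frac{\sqrt N}{n}+\frac{cN^{3/4}}{\sqrt n}+\Gamma N^{-1/4}\Big).\tag{9}$$

So (8) gives $\eta\le C(A_c^{-1/2}+\Gamma N^{-1/4})$. Hence $\Gamma\ge\eta N^{1/4}/C$ when $A_c$ is large. ∎

Every policy of the optimal order, whatever its constants, actually pays the factor three on some instance.

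**Corollary 5.** *Let $L\ge1$ and $n\ge N^2$, and suppose $R_\pi(n)\le L(D+\sqrt{nV})$ on all instances. Then there is an instance with $D>0$ on which*

$$R_\pi(n)\ge(3-CLN^{-1/4})D,\qquad R_{\pi_3}(n)\le(3+CN^{-1/4})D,\qquad R_{\pi_1}(n)\le(1+CN^{-1/4})D .$$

**Proof.** Apply Theorem 4 with $r=2$ and $\sigma=N^{1/4}/\sqrt n$. Inequalities (7) and (9) hold with $c=\Gamma=L$, and give $\delta_2\le CLN^{-1/4}$. On $\nu(\theta)$ we have $\sqrt{nV}=N^{3/4}\le2N^{-1/4}D$, so the other two claims follow from (3) and (5). ∎

The optimal burn-in is compatible with the bound (1).

**Theorem 6.** *On every instance, $\lim_{n\to\infty}R_{\pi_3}(n)/\ln n=\mathbb M_{\rm BK}$.*

**Proof.** Fix $i$ with $\Delta_i>0$, and fix $0<\epsilon<\Delta_i/2$. Let $F_k$ be the union of the four events

$$\bar X^i_k>\mu_i+\epsilon,\qquad S_i^2(k)>\sigma_i^2+\epsilon,\qquad \hat V>\epsilon Nk,\qquad k\hat V<\sigma_i^2+2\epsilon .$$

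We claim $\sum_k\mathbb P(F_k)<\infty$. The first two events obey Chernoff bounds. For the other two, write $\hat V=\sum_j\sigma_j^2E_j$ with $E_j$ independent standard exponentials. Then $\mathbb E\hat V<\infty$, and $\mathbb E\hat V^{-1}<\infty$ because $N\ge2$. This proves the claim.

Suppose bandit $i$ is chosen at time $t+1\le n$ with $T_i(t)=k\ge3$, that $Z_t\le\epsilon$, and that $F_k$ fails. Its index is at least $\mu^*-\epsilon$, so $w_i(t,k)\ge\Delta_i-2\epsilon$. Also $\tilde S_i^2(k)\le\sigma_i^2+2\epsilon\le k\hat V$, so $h_i(t,k)\le n$. Solving for $k$,

$$k-1\le\frac{2\ln n}{\ln\big(1+(\Delta_i-2\epsilon)^2/(\sigma_i^2+2\epsilon)\big)}=:K_\epsilon(n).$$

Each value of $k$ accounts for at most one sample. Therefore

$$\mathbb ET_i(n)\le3+K_\epsilon(n)+\sum_k\mathbb P(F_k)+\sum_t\mathbb P(Z_t>\epsilon).$$

The last sum is finite by Proposition 2(c). Dividing by $\ln n$, then letting $n\to\infty$ and $\epsilon\to0$, gives $\limsup R_{\pi_3}(n)/\ln n\le\mathbb M_{\rm BK}$. This holds on every instance, so (1) applies and gives the matching lower limit. ∎

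**Proof of Theorem 3.** We start from a bound for all ISM policies, adapted from the analysis of MOSS in Garivier et al. (2022). Put $\lambda=\sqrt{V/n}$ and $W_i=\sup_{k\ge r}k\,w_i(n,k)$.

If bandit $i$ is chosen at time $t+1\le n$ with $T_i(t)=k\ge r$, its index is at least $\mu^*-Z_t$. Thus

$$\Delta_i\le Z_t+\lambda+(\bar X^i_k-\mu_i-\lambda)_++w_i(n,k).$$

If $w_i(n,k)\le\Delta_i/2$, then $\Delta_i$ is at most twice the sum of the first three terms. Otherwise $k\Delta_i<2W_i$, and all such samples of bandit $i$ together cost at most $2W_i$.

Consider a random walk $(U_k)_{k\ge0}$ with $U_0=0$, whose steps have mean $-\lambda$ and variance $\sigma^2$. Spitzer (1956) gives $\sum_{k\ge1}\mathbb E(U_k)_+/k=\mathbb E\sup_kU_k$, and Kingman (1962) bounds this by $\sigma^2/(2\lambda)$. Hence

$$\sum_{k\ge1}\mathbb E(\bar X_k^i-\mu_i-\lambda)_+\le\frac{\sigma_i^2}{2\lambda}.$$

Each pair $(i,k)$ occurs at most once. Summing over time therefore gives

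$$R_\pi(n)\le rD+3\sqrt{nV}+2\sum_{t=1}^{n}\mathbb EZ_t+2\sum_i\mathbb EW_i.\tag{10}$$

Normality has not been used so far.

*Policy $\pi_3$.* Proposition 2(a) bounds the first sum in (10) by $C\sqrt{nV}$. For $k\ge3$, Bernoulli's inequality gives $(h^{2/(k-1)}-1)_+\le2h/(k-1)$. Hence $k\,w_i(n,k)\le\tilde S_i^2(k)\sqrt{3n/\hat V}$. By Hölder's inequality,

$$\sum_i\mathbb EW_i\le\sqrt{3n}\,\Big(\big\|\hat V^{-1/2}\big\|_{3/2}\sum_i\big\|\sup_kS_i^2(k)\big\|_3+\mathbb E\hat V^{1/2}\Big).\tag{11}$$

The three quantities on the right are bounded as follows.

- The ratio $\hat V/V$ is a convex combination of standard exponentials. Jensen's inequality gives $\mathbb E(\hat V/V)^{-3/4}\le\mathbb E E_1^{-3/4}<\infty$, so $\|\hat V^{-1/2}\|_{3/2}\le CV^{-1/2}$.
- The variable $S_i^2(k)$ is at most the reversed martingale $k^{-1}\sum_{j\le k}(X^i_j-\mu_i)^2$. Doob's inequality gives $\|\sup_kS_i^2(k)\|_3\le C\sigma_i^2$.
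- Since $\mathbb E\hat V=V$, we have $\mathbb E\hat V^{1/2}\le\sqrt V$.

So (11) is at most $C\sqrt{nV}$, which proves (3).

*Policy $\pi_2$.* Bernoulli's inequality now gives $k\,w_i(n,k)\le S_i(k)\sqrt{2n/a}$, so $\mathbb EW_i\le C\sigma_i\sqrt{n/a}$. With Proposition 2(b), this proves (4).

*Policy $\pi_G$.* Here $W_i=0$, and $\mathbb EZ_t\le2\sigma_*$ by Doob's $L^2$ inequality. So (10) is at most $D+3\sqrt{nV}+4n\sigma_*$.

*Policy $\pi_1$.* Here $\sum_iW_i=\sqrt{nV}$. The event $Z_t>y$ requires $\sum_{j\le k}(\mu^*-X^*_j-y)>\sigma_*^2\sqrt{t/V}$ for some $k$. The exponential of $2y/\sigma_*^2$ times this sum is a martingale with mean 1. Hence $\mathbb P(Z_t>y)\le e^{-2y\sqrt{t/V}}$ and $\mathbb EZ_t\le\frac12\sqrt{V/t}$. Substituting in (10) completes (5). ∎

**Proof of Theorem 4.** Draw $\theta$ uniformly from $[-2,-1]^{N-1}$. Let $\mathbb P$ and $\mathbb P_j$ be the resulting joint laws of $\theta$, the outcome sequences and the policy's randomization, under $\nu(\theta)$ and $\nu_j(\theta)$ respectively.

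Fix $j\ge2$ and let $G_j=\{T_j(n)\le r\}$. This event is determined by the vector $x=(X^j_1,\dots,X^j_r)$, the outcomes of the other bandits, and the randomization. Under both $\mathbb P$ and $\mathbb P_j$ the last two are independent of $x$, and they have the same joint law under both. It therefore suffices to compare the two densities of $x$.

Under $\mathbb P$, the density of $x$ is

$$\int_{-2}^{-1}\prod_{l=1}^r\frac1\sigma\varphi\Big(\frac{x_l-u}{\sigma}\Big)\,du\ \le\ \sigma^{-(r-1)},$$

since one factor integrates to at most 1 and the other, if present, is at most $1/\sigma$. Under $\mathbb P_j$, the density is at least $\kappa$ on $[-3,0]^r$. By Chebyshev's inequality, $\mathbb P(x\notin[-3,0]^r)\le2\sigma^2$. Consequently

$$\mathbb P_j(G_j)\ge\kappa\,\sigma^{r-1}\big(\mathbb P(G_j)-2\sigma^2\big).$$

In $\nu_j(\theta)$ every bandit other than $j$ has gap at least 1. So $\rho\ge(n-r)\,\mathbb P_j(G_j)\ge\frac n2\,\mathbb P_j(G_j)$. Combining the two inequalities gives $\mathbb P(G_j)\le\delta_r/6$.

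In $\nu(\theta)$ we have $1\le\Delta_j\le2$, so $\Delta_jT_j(n)\ge(r+1)\Delta_j-6\cdot\mathbf 1_{G_j}$. Sum over $j\ge2$ and take expectations under $\mathbb P$:

$$\mathbb E\sum_j\Delta_jT_j(n)\ \ge\ (r+1)\,\mathbb ED-(N-1)\delta_r\ \ge\ (r+1-\delta_r)\,\mathbb ED .$$

Thus (6) holds on average over $\theta$, and hence for some $\theta$. ∎

**Remark 2 (The random means).** Averaging over $\theta$ is what gives $\sigma^{r-1}$ in place of $\sigma^r$. A procedure tuned to a particular location can recover a degree of freedom there; Wang and Ramdas (2023) discuss this effect for confidence intervals. The averaging removes that advantage, so no invariance assumption on the policy is needed.

**Remark 3 (No adaptation to the variances below three).** Let $2\le c<3$, $\eta=3-c$, $L\ge1$ and $n\ge2N^2$. Suppose only that $R_\pi(n)\le cD+L\sqrt{nV}$ on instances with *equal* variances. Take $\sigma=\eta\sqrt{N/n}/(4L)$. Then (8), with $\Gamma=L$, gives $\delta_2\ge\eta/2$, while $12\sigma^2\le\eta/4$. It follows that

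$$\rho\ge\frac{\kappa\eta^2}{192L}\sqrt{nN}.$$

So on some instance with one noisy bandit, $\pi$ pays as if all $N$ were noisy. On the same instances $\pi_3$ has regret at most $C\sqrt n$.

We have not optimized any absolute constant. We also leave open the order of $\Gamma_c$ for $2\le c<3$ at horizons below $A_cN^{3/2}$.

## 3. A Comparison with $\pi_{\rm CHK}$ and with Non-normal Models

Policies $\pi_{\rm CHK}$ and $\pi_3$ both start with three samples per bandit, and both are asymptotically optimal. However, $\pi_{\rm CHK}$ does not satisfy (3), because it takes a fourth sample too readily.

To see this, let $N=2$, $n\ge7$, $\sigma_2=1$ and $\Delta_2=n$, and let $\sigma_1\to0$. The index of bandit 1 at time $n-1$ tends to $\mu_1$. The event $\{\bar X^2_3\ge\mu_2,\ S_2(3)\ge2\}$ has a fixed positive probability. On this event, if bandit 2 still has three samples at time $n-1$, its index exceeds $\mu_1+1$ and it is sampled again. So $R_{\pi_{\rm CHK}}(n)-3D$ is at least of order $n$, while $\sqrt{nV}$ is of order $\sqrt n$.

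The thresholds in Theorem 1 do not depend on normality. Let $\mathcal P_B$ be the class of laws with finite positive variance whose standardized versions have density at most $B$ and eighth moment at most $B$. It contains the normal laws when $B\ge105$. For an absolute constant $B$ it contains every log-concave density, since standardized log-concave densities and their eighth moments are uniformly bounded (Lovász and Vempala, 2007, Section 5).

**Theorem 7.** *Let each bandit have an arbitrary law in $\mathcal P_B$. The ISM policies*

$$\pi_3':\ r=3,\quad w_i(t,k)=\frac{S_i^2(k)}{k}\sqrt{t/\hat V};\qquad\quad \pi_2':\ r=2,\quad w_i(t,k)=\frac{S_i(k)}k\sqrt{t/a}$$

*satisfy (3) and (4) respectively, with $C$ depending only on $B$. For $B\ge105$, Theorem 1 holds with the supremum taken over all such instances, and with constants depending only on $c$ and $B$. It also holds over all instances with log-concave densities, with constants depending only on $c$.*

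The proof is in the Appendix. Neither policy uses $B$. We do not claim asymptotic optimality for them.

## Appendix A. Additional Proofs

All our indices commute with a common shift and positive rescaling of the outcomes. We may therefore take $\mu^*=0$ and $\sigma_*=1$, so that $V\ge1$. We drop the label $*$ from $X_j$, $\bar X_k$, $Q(k)$ and $w$. We also write $\hat V=V_0+Q(3)/2$, where $V_0$ depends only on the other bandits.

**Proof of Proposition 2.** We use two standard facts about normal samples.

- The variables $Q(2),\dots,Q(m)$ are jointly independent of $(\bar X_k)_{k\ge m}$.
- By Helmert's transformation, the increments $Q(k)-Q(k-1)$ are i.i.d. $\chi^2_1$. In particular, for $m\ge3$ the ratio $Q(3)/Q(m)$ is independent of $Q(m)\sim\chi^2_{m-1}$.

*Step 1: blocks.* Divide the sample sizes into blocks $m\le k\le\ell$, where $\ell=\lfloor3m/2\rfloor-1$ and the next block starts at $\ell+1$. The starting points are $m=2,3,4,6,9,\dots$, and consecutive ones have ratio at least $4/3$. For $\pi_3$ the block $\{2\}$ is omitted.

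Suppose that $k^2w(t,k)^2\ge\ell\,Y_m$ throughout a block, where $Y_m\ge0$ is independent of $(\bar X_k)_{k\ge m}$. If $-\bar X_k-w(t,k)>y\ge0$ for some $k$ in the block, then $-\sum_{j\le k}X_j>\sqrt{\ell Y_m}+my$. By the maximal inequality for normal sums, the conditional probability of this given $Y_m$ is at most

$$\exp\Big(-\frac{(\sqrt{\ell Y_m}+my)^2}{2\ell}\Big)\le e^{-Y_m/2}\,e^{-my^2/3}.$$

Integrating over $y$ and summing over blocks,

$$\mathbb EZ_t\le2\sum_m m^{-1/2}\,\mathbb Ee^{-Y_m/2}.\tag{12}$$

Next, let exponents $p_m$ satisfy $p_m\ge1/2$ for all blocks and $p_m\ge5/9$ for $m\ge6$. Then for every $x>0$,

$$\sum_m m^{-1/2}\min\{1,(mx^2)^{p_m}\}\le Cx .\tag{13}$$

Indeed, each term with $m\le4$ is at most $x$. Each later term is at most $x\min\{z^{1/9},z^{-1}\}$, where $z=x\sqrt m$ increases geometrically from block to block.

*Step 2: part (b).* Put $H=t/(a\ell)$. The function $k\mapsto k(H^{2/k}-1)_+$ is nonincreasing, and $Q(k)$ is nondecreasing. So we may take $Y_m=Q(m)(H^{2/\ell}-1)_+$. The $\chi^2$ Laplace transform gives

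$$\mathbb Ee^{-Y_m/2}=\min\{1,H^{-p_m}\},\qquad p_m=\frac{m-1}{\ell} .$$

These exponents satisfy the conditions of (13). Also $1/H\le mx^2$ with $x^2=3a/(2t)$. Part (b) follows from (12) and (13).

*Step 3: part (a).* Put $\hat\lambda=\sqrt{\hat V/t}$ and $H=Q(m)/(\ell\hat\lambda)^2$. On the block we have $h(t,k)\ge H$ and $k\tilde S^2(k)\ge Q(m)$. The function $k\mapsto k(H^{2/(k-1)}-1)_+$ is nonincreasing. So we may take

$$Y_m=Q(m)\big(H^{2/(\ell-1)}-1\big)_+ .$$

Now $H$ is random and depends on $Q(m)$. We claim that

$$\mathbb Ee^{-Y_m/2}\le\mathbb E\min\{1,H^{-p_m}\},\qquad p_m=\frac{m-1}{\ell+1}.\tag{14}$$

Condition on $V_0$ and on $\beta=Q(3)/Q(m)$. Then $q=Q(m)$ is still $\chi^2_d$ with $d=m-1$, and

$$H=H(q)=\frac{tq}{\ell^2(V_0+\beta q/2)} .$$

The function $H(q)$ is increasing, while $H(q)/q$ is decreasing. Define

$$g(q)=\max\{1,H(q)\}^{2/(\ell-1)},\qquad v=q\,g(q).$$

The map $q\mapsto v$ is an increasing, piecewise smooth bijection of $(0,\infty)$. Since $g$ is nondecreasing, $dq/q\le dv/v$. Also $Y_m=v-q$. With $b_d$ the normalizing constant of the $\chi^2_d$ density, the conditional expectation of $e^{-Y_m/2}$ is

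$$b_d\int_0^\infty q^{d/2}e^{-v/2}\,\frac{dq}q\ \le\ b_d\int_0^\infty g(q)^{-d/2}\,v^{d/2}e^{-v/2}\,\frac{dv}v .$$

Since $v\ge q$ and $H(q)/q$ decreases, $H(v)\le g(q)H(q)\le g(q)^{(\ell+1)/2}$. Therefore $g(q)^{-d/2}\le\min\{1,H(v)^{-p_m}\}$. The remaining factor in the last integral is the $\chi^2_d$ density of $v$, so (14) follows.

The exponents in (14) equal $1/2$ for $m=3,4$, and are at least $5/9$ for $m\ge6$. Let

$$\xi=\inf_{k\ge3}\frac{Q(k)}{k-1}.$$

Since $\ell^2\le\frac94m(m-1)$, we have $1/H\le mx^2$ with $x=\frac32\hat\lambda\,\xi^{-1/2}$. Apply (13) pathwise, and then Hölder's inequality:

$$\mathbb EZ_t\le C\,\mathbb E\big[\hat\lambda\,\xi^{-1/2}\big]\le C\,\|\hat\lambda\|_3\,\|\xi^{-1/2}\|_{3/2}.$$

Minkowski's inequality gives $\|\hat V\|_2\le\sqrt2\,V$, so $\|\hat\lambda\|_3\le C\sqrt{V/t}$.

For the other factor, fix $s>0$. The sequence $\exp\big(-Q(k)/((k-1)s)\big)$, $k\ge3$, is a reversed submartingale whose first term has mean $s/(1+s)$. Doob's inequality gives $\mathbb P(\xi<s)\le es$. Thus $\mathbb E\xi^{-3/4}\le C$, which proves (a).

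*Step 4: part (c).* Choose a bandit $j\ne*$. Put $U=Q_j(3)/\sigma_j^2\sim\chi_2^2$ and $\gamma=\min\{1,\sigma_j^2/(2N)\}$. The term $\hat V/N$ in $\tilde S^2$ ensures that

$$k\tilde S^2(k)\ge Q(k)+\gamma U,\qquad h(t,k)\ge\frac{t}{Nk^2}.$$

With $g=\max\{1,t/(Nk^2)\}^{2/(k-1)}$, it follows that $k\,w(t,k)^2\ge(Q(k)+\gamma U)(g-1)$. The variables $\bar X_k$, $Q(k)$ and $U$ are independent. Hence

$$\mathbb P\big(\bar X_k+w(t,k)<-\epsilon\big)\le e^{-k\epsilon^2/2}\,\frac{g^{-(k-1)/2}}{1+\gamma(g-1)}\le e^{-k\epsilon^2/2}\max\Big\{1,\frac t{Nk^2}\Big\}^{-1-\frac{2\gamma}{k-1}},$$

where the last step uses $g^\gamma\le1+\gamma(g-1)$. Comparing with an integral, the sum over $t\ge1$ is at most

$$e^{-k\epsilon^2/2}\,Nk^2\Big(1+\frac{k-1}{2\gamma}\Big).$$

This is summable over $k\ge3$, which proves (c). ∎

**Proof of Theorem 7.** In this proof $C$ may depend on $B$. We first record three estimates.

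For $2\le s\le16$, the event $Q(s)<x$ forces each of $X_2,\dots,X_s$ to lie within $\sqrt{2x}$ of $X_1$. The density bound gives

$$\mathbb P\big(Q(s)<x\mid X_1\big)\le Cx^{(s-1)/2}.\tag{15}$$

If 16 divides $m$, then $Q(m)$ is at least the sum of the $m/16$ within-group sums of squares, each distributed as $Q(16)$. Jensen's inequality and (15) give

$$\mathbb E\big(Q(m)/m\big)^{-6}\le C.\tag{16}$$

Let $M_m=\sup_{k\ge m}|\bar X_k|$. The inequalities of Doob and Marcinkiewicz–Zygmund give

$$\|M_m\|_8\le Cm^{-1/2}.\tag{17}$$

*Policy $\pi_3'$.* We use (10). Here $k\,w_i(n,k)=S_i^2(k)\sqrt{n/\hat V}$. By (15) with $s=3$, applied to each bandit, and Jensen's inequality, $\mathbb E(\hat V/V)^{-3/4}\le C$. So the argument for (11) gives $\sum_i\mathbb EW_i\le C\sqrt{nV}$.

It remains to prove $\mathbb EZ_t\le C\sqrt{V/t}$. Write $\hat\lambda=\sqrt{\hat V/t}$, so that $w=Q(k)/(k^2\hat\lambda)$. Minkowski's inequality gives $\|\hat\lambda\|_8\le C\sqrt{V/t}$.

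First let $3\le k<16$. We have $|\bar X_k|\le|X_1|+\sqrt{Q(k)}$, and $\sqrt{Q(k)}\le(w+k^2\hat\lambda)/2$. Therefore

$$(|\bar X_k|-w)_+\le C\hat\lambda+|X_1|\,\mathbf 1\{Q(3)<C\hat\lambda|X_1|\}.$$

Since $\hat\lambda\le\sqrt{V_0/t}+\sqrt{Q(3)/t}$, the event in the indicator implies

$$Q(3)<C\big(|X_1|\sqrt{V_0/t}+X_1^2/t\big).$$

Condition on $X_1$ and $V_0$, and apply (15) with $s=3$. As $V\ge1$,

$$\mathbb E(|\bar X_k|-w)_+\le C\big(\sqrt{V/t}+1/t\big)\le C\sqrt{V/t}.$$

Next let $m\le k<2m$, where $m=16,32,64,\dots$. Then $w^{-2}\le16m^2\hat\lambda^2(Q(m)/m)^{-2}$. For $y\ge0$ we have $(y-w)_+\le\min\{y,\,y^3/w^2\}$. Hölder's inequality with exponents $8/3,\,4,\,8/3$, together with (16) and (17), gives

$$\mathbb E\max_{m\le k<2m}(|\bar X_k|-w)_+\le C\min\big\{m^{-1/2},\ m^{1/2}\,V/t\big\}.$$

The sum over these $m$ is at most $C\sqrt{V/t}$. This proves (3) for $\pi_3'$.

*Policy $\pi_2'$.* Doob's inequality gives $\mathbb EW_i\le C\sigma_i\sqrt{n/a}$. Put $\lambda=\sqrt{a/t}$, so that $w=\sqrt{Q(k)}/(k^{3/2}\lambda)$. By (10), it suffices to show $\mathbb EZ_t\le C\lambda$.

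Let $2\le k<16$. If $k^{3/2}\lambda>1/2$, then $\mathbb E|\bar X_k|\le1\le C\lambda$. Otherwise $\sqrt{Q(k)}\le w/2$, and

$$(|\bar X_k|-w)_+\le|X_1|\,\mathbf 1\{Q(2)<C\lambda^2X_1^2\}.$$

By (15) with $s=2$, this has mean at most $C\lambda$.

On a block $m\le k<2m$ as above, $w^{-2}\le8m^2\lambda^2(Q(m)/m)^{-1}$. The same Hölder argument bounds the contribution of the block by $C\min\{m^{-1/2},m^{1/2}\lambda^2\}$. These contributions sum to at most $C\lambda$. This proves (4) for $\pi_2'$.

*The remaining claims.* The bound (5) for $\pi_G$ used only finite variances.

For $\pi_1$ we have $w=1/(k\lambda)$ with $\lambda=\sqrt{V/t}$. Apply the same block estimate with $m=1,2,4,\dots$, now using only (17). It gives $\mathbb EZ_t\le C\lambda$, and hence $R_{\pi_1}(n)\le D+C\sqrt{nV}$.

All upper bounds in Theorem 1 therefore carry over. The lower bounds carry over because both $\mathcal P_B$, for $B\ge105$, and the log-concave class contain the normal laws. ∎
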